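# A Short Convergence Proof for the Local Regularization of Mathematical Programs with Complementarity or Vanishing Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoheisel, Kanzow, and Schwartz studied limits of KKT points of locally regularized programs with complementarity constraints (MPECs) or vanishing constraints (MPVCs) as the regularization parameter tends to zero. For continuously differentiable data, they showed that a limit satisfying the tailored constant positive linear dependence condition is C-stationary for an MPEC and weakly stationary for an MPVC. We give one short, self-contained proof of both statements, which yields T-stationarity in the MPVC case. All case analysis is replaced by a parametrization of a plane curve and a product identity. The same observations give convergence of the combined multipliers under the tailored linear independence condition, and M-stationarity if, in addition, the data are twice continuously differentiable and the iterates satisfy a second-order condition.

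**Key Words:** Complementarity constraints, Vanishing constraints, Local regularization, Constant positive linear dependence, C-stationarity, T-stationarity.

## 1 Introduction

This note deals with the *mathematical program with equilibrium (or complementarity) constraints* (MPEC)

$$
\begin{array}{ll}
\min & f(x)\\
\text{s.t.} & g(x)\le 0,\quad h(x)=0,\\
& G_i(x)\ge0,\ H_i(x)\ge 0,\ G_i(x)H_i(x)=0\quad \forall i=1,\dots,l,
\end{array}\tag{1}
$$

and with the *mathematical program with vanishing constraints* (MPVC)

$$
\begin{array}{ll}
\min & f(x)\\
\text{s.t.} & g(x)\le 0,\quad h(x)=0,\\
& H_i(x)\ge 0,\ G_i(x)H_i(x)\le 0\quad \forall i=1,\dots,l.
\end{array}\tag{2}
$$

The maps $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, $h:\mathbb R^n\to\mathbb R^p$, and $G,H:\mathbb R^n\to\mathbb R^l$ are continuously differentiable. Background on the two classes can be found in [11] and [1].

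Regularization methods replace such a problem by a family of ordinary nonlinear programs. Scholtes [12] relaxes the product constraint everywhere, while Steffensen (née Veelken) and Ulbrich [13] relax it only where $G_i$ and $H_i$ are both small. The latter authors proved that limits of KKT points are C-stationary for (1) under a constant rank condition. Hoheisel, Kanzow, and Schwartz [5] weakened this assumption to the tailored *constant positive linear dependence condition* (CPLD). They also carried the method over to (2), where they obtained weak stationarity under the tailored CPLD. These are Theorems 3.4 and 4.12 of [5], whose preprint numbering we use throughout. Comparisons with other regularizations are given in [6, 7].

The proof of [5, Theorem 4.12] rests on four preparatory lemmas, including a sign table derived from six cases, and on two lemmas quoted from [13]. It follows three families of multipliers through index sets that change with the iterate. The MPEC statement is left to a parallel argument.

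Our aim is to prove both theorems at once, under their original assumptions and without this apparatus. Parametrizing the curve along which the regularized constraint is active gives one pointwise implication and its mirror image (Lemma 2.4). Together with a product identity, these show that the combined multipliers of the iterates eventually satisfy *all* the sign conditions required at the limit (Lemma 3.1). A single passage to the limit finishes the proof. It uses no sign table, no moving index sets, and no cited result.

Several ingredients are known. Reducing to linearly independent gradients by Carathéodory's argument and then normalizing is the standard way to use CPLD; see [9, 3, 5]. Separating this step from the analysis of a particular method is the idea behind sequential optimality conditions [2, 10]. A fixed cone of C-multipliers with a sign-preserving reduction appears in [14]. For a different regularization and under linear independence, the signs are checked at the iterates by comparing active sets in [8]. T-stationarity is due to [4] and is used for regularization methods in [7], so we claim no novelty for that conclusion. Our contribution is the short derivation of Lemma 3.1 for both problem classes, and the proofs that result from it.

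Section 2 contains the definitions and the lemma on the curve. The main theorem is proved in Section 3. Section 4, which is not needed for the main theorem, recovers the other two convergence theorems of [5]. Section 5 concludes.

Gradients are columns, and $D_1,D_2$ denote partial derivatives. We write $\operatorname{supp}(y):=\{r\mid y_r\ne0\}$. Linear dependence always refers to indexed families of vectors.

## 2 Preliminaries

### 2.1 Stationarity and Constraint Qualifications

Put $c:=(g,h,G,H)$, and let $A(x)$ be the matrix with columns $\nabla c_r(x)$. Multipliers are partitioned accordingly as $y=(\lambda,\mu,u,v)$. Given a feasible point $x^*$ of (1) or (2), let $W$ be the set of all $y$ such that

- **(W1)** $\lambda\ge0$, and $y_r=0$ whenever $c_r(x^*)\neq0$;
- **(W2)** in the MPVC case only: $u\ge 0$, and $v_i\le0$ whenever $G_i(x^*)<0$.

Furthermore, let

$$
Y:=\{y\in W\mid u_iv_i\ge0\ \ \forall i=1,\dots,l\}.
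$$

The set $Y$ is a closed cone. Since it is defined by signs alone, a vector remains in $Y$ if its components are multiplied by arbitrary nonnegative numbers.

**Definition 2.1** *Consider the equation*

$$
\nabla f(x^*)+A(x^*)y=0. \tag{3}
$$

*The feasible point $x^*$ is*

*(a)* weakly stationary *if (3) has a solution $y\in W$;*

*(b)* C-stationary *(for an MPEC) or* T-stationary *(for an MPVC) if (3) has a solution $y\in Y$;*

*(c)* M-stationary *if (3) has a solution $y\in Y$ for which no index $i$ satisfies both $u_i>0$ and $v_i>0$.*

These are the usual notions. The multipliers of $G_i$ and $H_i$ in [5, Definition 3.1] are $-u_i$ and $-v_i$, and those in [5, Definition 4.1] are $\eta^G_i=u_i$ and $\eta_i^H=-v_i$.

**Definition 2.2** *The feasible point $x^*$ satisfies*

*(a)* MPEC-LICQ *or* MPVC-LICQ *if the gradients $\nabla c_r(x^*)$ with $c_r(x^*)=0$ are linearly independent;*

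*(b)* MPEC-CPLD *or* MPVC-CPLD *if, for every $y\in W\setminus\{0\}$ with $A(x^*)y=0$, the gradients $\nabla c_r(x)$, $r\in\operatorname{supp}(y)$, are linearly dependent for all $x$ near $x^*$.*

Part (b) restates the conditions written out after Definitions 3.2 and 4.2 of [5]. Indeed, a family of active gradients is positive-linearly dependent in the sense used there exactly when its index set contains the support of such a $y$, and linear dependence passes to larger families.

### 2.2 Regularization Functions

The following notion is taken from [13].

**Definition 2.3** *A* regularization function *is a function $\theta\in C^2([-1,1])$ with $\theta(\pm1)=1$, $\theta'(\pm1)=\pm1$, $\theta''(\pm1)=0$, and $\theta''>0$ on $(-1,1)$.*

We extend $\theta$ by $\theta(s):=|s|$ for $|s|>1$. The extension is twice continuously differentiable, and $\theta'$ increases strictly from $-1$ to $1$ on $[-1,1]$ and is constant on either side. For $t>0$, the function used in [5, 13] is

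$$
\Phi(a,b;t):=a+b-t\,\theta(s),\qquad\text{where } s:=\frac{a-b}{t}.
$$

Its partial derivatives are

$$
D_1\Phi(a,b;t)=1-\theta'(s)\ge0,\qquad D_2\Phi(a,b;t)=1+\theta'(s)\ge0. \tag{4}
$$

**Lemma 2.4** *Let $t>0$ and $\Phi(a,b;t)=0$.*

*(a) If $D_1\Phi(a,b;t)>0$, then $0\le a\le t$ and $b>0$.*

*(b) If $D_2\Phi(a,b;t)>0$, then $0\le b\le t$ and $a>0$.*

**Proof.** From $a+b=t\theta(s)$ and $a-b=ts$ we get

$$
a=\tfrac t2\big(\theta(s)+s\big),\qquad b=\tfrac t2\big(\theta(s)-s\big).
$$

The assumption in (a) means $s<1$. On $(-\infty,1]$, the function $\theta(s)+s$ is nondecreasing from $0$ to $2$, and $\theta(s)-s$ decreases strictly to $0$. This proves (a). For (b), interchange $a$ and $b$ and apply (a) to the regularization function $s\mapsto\theta(-s)$. $\square$

## 3 Convergence of Local Regularization under CPLD

### 3.1 The Regularized Problems and Their Multipliers

For $t>0$, consider the program $R(t)$ given by

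$$
\begin{array}{ll}
\min & f(x)\\
\text{s.t.} & g(x)\le0,\quad h(x)=0,\\
& G(x)\ge 0\qquad\text{(in the MPEC case only)},\\
& H(x)\ge0,\\
& \Phi(G_i(x),H_i(x);t)\le0\quad\forall i=1,\dots,l.
\end{array}
$$

In [5], it is called $\mathrm{NLP}(t)$ for (1) and $P(t)$ for (2).

Let $x^k$ be a KKT point of $R(t_k)$. Thus $x^k$ is feasible for $R(t_k)$ and $\nabla L_k(x^k)=0$, where

$$
L_k:=f+(\lambda^k)^Tg+(\mu^k)^Th-(\alpha^k)^TG-(\beta^k)^TH+\sum_{i=1}^l\nu_i^k\,\Phi(G_i,H_i;t_k).
$$

The multipliers $\lambda^k,\alpha^k,\beta^k,\nu^k$ are nonnegative and vanish for inactive constraints. In the MPVC case we set $\alpha^k:=0$. Define

$$
\sigma_i^k:=\nu_i^kD_1\Phi(G_i(x^k),H_i(x^k);t_k),\qquad
\tau_i^k:=\nu_i^kD_2\Phi(G_i(x^k),H_i(x^k);t_k),
$$

which are nonnegative by (4), and define the *combined multipliers*

$$
y^k:=(\lambda^k,\mu^k,u^k,v^k),\qquad u^k:=\sigma^k-\alpha^k,\quad v^k:=\tau^k-\beta^k. \tag{5}
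$$

By the chain rule, $\nabla L_k(x^k)=0$ reads

$$
\nabla f(x^k)+A(x^k)y^k=0. \tag{6}
$$

**Lemma 3.1** *Let $t_k\downarrow0$, let $x^k$ be a KKT point of $R(t_k)$, and let $x^k\to x^*$. Then $x^*$ is feasible for the underlying problem (1) or (2), and $y^k\in Y$ for all large $k$.*

**Proof.** Since $\theta(s)-|s|$ is bounded, $\Phi(a,b;t)$ tends uniformly to $a+b-|a-b|=2\min\{a,b\}$ as $t\downarrow0$. Hence $\min\{G_i(x^*),H_i(x^*)\}\le0$. Together with the other constraints of $R(t_k)$, this gives feasibility.

If $\sigma_i^k$ or $\tau_i^k$ is positive, then $\nu_i^k>0$, so the $i$-th $\Phi$-constraint is active. Lemma 2.4 and complementary slackness therefore give

$$
\begin{array}{lll}
\sigma_i^k>0\ \Longrightarrow\ 0\le G_i(x^k)\le t_k,\ \ H_i(x^k)>0, &\quad& \alpha_i^k>0\ \Longrightarrow\ G_i(x^k)=0,\\[3pt]
\tau_i^k>0\ \Longrightarrow\ 0\le H_i(x^k)\le t_k,\ \ G_i(x^k)>0, && \beta_i^k>0\ \Longrightarrow\ H_i(x^k)=0.
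\end{array}\tag{7}
$$

In particular, $\sigma_i^k\beta_i^k=\tau_i^k\alpha_i^k=0$, and so

$$
u_i^kv_i^k=(\sigma_i^k-\alpha_i^k)(\tau_i^k-\beta_i^k)=\sigma_i^k\tau_i^k+\alpha_i^k\beta_i^k\ge0 .
$$

Next, $y_r^k\neq0$ implies $|c_r(x^k)|\le t_k$, by (7) for $G,H$ and by the KKT conditions for $g,h$. If $c_r(x^*)\ne0$, this inequality fails for large $k$, which proves (W1).

Finally, in the MPVC case, $u^k=\sigma^k\ge0$. If $G_i(x^*)<0$, then (7) forces $\tau_i^k=0$ for large $k$, so that $v_i^k=-\beta_i^k\le0$. This is (W2). $\square$

### 3.2 Convergence Analysis

We can now prove the main theorem.

**Theorem 3.2** *Let $t_k\downarrow0$, let $x^k$ be a KKT point of $R(t_k)$, and let $x^k\to x^*$.*

*(a) In the MPEC case, if MPEC-CPLD holds at $x^*$, then $x^*$ is C-stationary for (1).*

*(b) In the MPVC case, if MPVC-CPLD holds at $x^*$, then $x^*$ is T-stationary, and in particular weakly stationary, for (2).*

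**Proof.** By (6) and Lemma 3.1, the equation $\nabla f(x^k)+A(x^k)z=0$ has a solution in $Y$ for all large $k$. Let $z^k\in Y$ be a solution with the fewest nonzero components.

The gradients $\nabla c_r(x^k)$, $r\in\operatorname{supp}(z^k)$, are linearly independent. Otherwise, take $w\ne0$ with $A(x^k)w=0$ and $\operatorname{supp}(w)\subseteq\operatorname{supp}(z^k)$. Let $\varepsilon$ be a number of least modulus among $-z_r^k/w_r$, $r\in\operatorname{supp}(w)$. In $z^k+\varepsilon w$, no sign is reversed and one more component vanishes. It is therefore a solution in $Y$ with smaller support, which is impossible.

Along a subsequence, the unit vectors $(1,z^k)/\|(1,z^k)\|$ converge to some $(z_0,z)\neq0$. Since $Y$ is a closed cone,

$$
z_0\nabla f(x^*)+A(x^*)z=0,\qquad z_0\ge0,\quad z\in Y.
$$

Suppose $z_0=0$. Then $z\ne0$, and CPLD makes the gradients $\nabla c_r(x^k)$, $r\in\operatorname{supp}(z)$, linearly dependent for large $k$. This is a contradiction, because $\operatorname{supp}(z)\subseteq\operatorname{supp}(z^k)$ for all large $k$ in the subsequence. Hence $z_0>0$, and $z/z_0\in Y$ solves (3). $\square$

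Parts (a) and (b) contain Theorems 3.4 and 4.12 of [5], respectively. They also apply under the tailored Mangasarian–Fromovitz and constant rank conditions, each of which implies the tailored CPLD.

## 4 Convergence of Local Regularization under LICQ

The next two results contain Theorems 4.10 and 4.11 of [5], together with their MPEC counterparts, for which see [13]. Put $I:=\{r\mid c_r(x^*)=0\}$, and let $A_k$ consist of the columns of $A(x^k)$ indexed by $I$.

**Theorem 4.1** *Let $t_k\downarrow0$, let $x^k$ be a KKT point of $R(t_k)$, and let $x^k\to x^*$, where $x^*$ satisfies MPEC-LICQ or MPVC-LICQ, respectively. Then the combined multipliers $y^k$ from (5) converge to a solution $y\in Y$ of (3).*

**Proof.** The matrices $A_k$ converge to a matrix of full column rank. For large $k$, Lemma 3.1 shows that $y^k$ vanishes outside $I$, and (6) gives $y_I^k=-(A_k^TA_k)^{-1}A_k^T\nabla f(x^k)$. Hence $y^k$ converges. The limit solves (3) and lies in the closed set $Y$. $\square$

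Let $\mathcal C_k$ be the space of vectors orthogonal to the gradients, at $x^k$, of all equality constraints of $R(t_k)$ and of all its inequality constraints with a positive multiplier. The strong second-order sufficiency condition assumed in [5] says that $\nabla^2L_k(x^k)$ is positive definite on $\mathcal C_k$. Semidefiniteness is enough. We use a test direction of the same kind as in [12, 13, 5], and convexity of $\theta$ lets us discard all but one of the possibly unbounded terms.

**Theorem 4.2** *In addition to the assumptions of Theorem 4.1, let $f,g,h,G,H$ be twice continuously differentiable, and let $\nabla^2L_k(x^k)$ be positive semidefinite on $\mathcal C_k$ for all large $k$. Then $x^*$ is M-stationary with the multiplier $y=\lim y^k$.*

**Proof.** Suppose $u_j>0$ and $v_j>0$ for some $j$. By (W1), $G_j(x^*)=H_j(x^*)=0$. In what follows, $k$ is large and $s_i^k:=(G_i(x^k)-H_i(x^k))/t_k$.

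By (5), we have $\sigma_j^k,\tau_j^k>0$. Thus $\alpha_j^k=\beta_j^k=0$ by (7), and $(\sigma_j^k,\tau_j^k)\to(u_j,v_j)$. From (4) we obtain

$$
2\nu_j^k=\sigma_j^k+\tau_j^k\to u_j+v_j>0,\qquad
\theta'(s_j^k)=\frac{\tau_j^k-\sigma_j^k}{\tau_j^k+\sigma_j^k}\to\frac{v_j-u_j}{v_j+u_j}\in(-1,1).
$$

So $s_j^k$ stays in a compact subset of $(-1,1)$, and $\theta''(s_j^k)\ge\delta$ for some $\delta>0$.

Let $e^k\in\mathbb R^I$ have the entry $\tau_j^k$ in the position of $G_j$, the entry $-\sigma_j^k$ in the position of $H_j$, and zeros elsewhere. The vectors $d^k:=A_k(A_k^TA_k)^{-1}e^k$ are bounded and satisfy $A_k^Td^k=e^k$.

We check that $d^k\in\mathcal C_k$. The functions $h_i$, and those $g_i,G_i,H_i$ whose own constraint has a positive multiplier, are indexed by $I$ and are not $G_j$ or $H_j$. Their gradients are therefore orthogonal to $d^k$. The gradient of $\nu_i^k\Phi(G_i,H_i;t_k)$ at $x^k$ is $\sigma_i^k\nabla G_i(x^k)+\tau_i^k\nabla H_i(x^k)$. For $i\ne j$, it is orthogonal to $d^k$, since by (7) only functions indexed by $I$ have a nonzero coefficient. For $i=j$, its product with $d^k$ is $\sigma_j^k\tau_j^k-\tau_j^k\sigma_j^k=0$.

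With $q_i^k:=\nabla G_i(x^k)-\nabla H_i(x^k)$, the chain rule gives

$$
\nabla^2L_k(x^k)=\nabla^2f(x^k)+\sum_r y_r^k\nabla^2c_r(x^k)-\frac1{t_k}\sum_{i=1}^l\nu_i^k\,\theta''(s_i^k)\,q_i^k(q_i^k)^T .
$$

The first two terms are bounded by Theorem 4.1. Every summand of the last sum is positive semidefinite, and $(q_j^k)^Td^k=2\nu_j^k$. Keeping only $i=j$, we find, for some constant $K$,

$$
0\le(d^k)^T\nabla^2L_k(x^k)\,d^k\le K-\frac{4\delta\,(\nu_j^k)^3}{t_k}\to-\infty ,
$$

a contradiction. $\square$

## 5 Final Remarks

Apart from feasibility of the limit, the proof of Theorem 3.2 uses only two properties of $\Phi$: its partial derivatives are nonnegative, and Lemma 2.4 holds. The theorem therefore remains true for every continuously differentiable $\Phi$ with these two properties that tends uniformly to $2\min\{a,b\}$ as $t\downarrow0$.

Exact complementary slackness is used in (7), so we make no statement about approximate KKT points. Nor does the argument cover the global regularization of [12]: on the curve $ab=t$, $a,b>0$, both partial derivatives of $ab$ are positive, but $a$ and $b$ need not both be small.
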